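\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\opt}{\mathrm{opt}}

\title{Vanishing optimality gaps in joint dimensioning, admission control and scheduling of many-server systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint choice of staffing, admission control and preemptive scheduling in a Markovian many-server system with several customer classes, class-dependent service rates and linear long-run average costs. Capacity is assumed to be cheaper than lost work. We prove that the prescription derived from the limiting singular control problem has a bounded optimality gap as the load grows. When the diffusion model retains the bound on the rejection rates, the unscaled gap tends to zero. This second result requires that rejection and abandonment costs per unit of work are not tied, which always holds in the absence of abandonment.
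\end{abstract}

\section{Introduction}

A large service system with offered load $n$ is commonly staffed with $n+\beta\sqrt n$ servers. This places it in the Quality-and-Efficiency-Driven (QED) regime of Halfin and Whitt \cite{HW}, where the cost in excess of the minimal capacity is of order $\sqrt n$. Asymptotic dimensioning, introduced by Borst et al.\ \cite{BMR}, selects $\beta$ by minimizing the limit of this excess cost. The limit theorem itself only guarantees that the \emph{optimality gap}, the extra cost relative to the true optimum, is $o(\sqrt n)$.

The actual gap is often far smaller. Janssen et al.\ \cite{JLZ} explained this for the $M/M/s$ queue through refined approximations, and Randhawa \cite{Ra} showed that the gap tends to zero for the $M/M/s$ and $M/M/s+M$ queues. Sanders et al.\ \cite{SBJL} bounded the gaps for birth--death systems with a given admission policy. They also proposed to optimize dimensioning and admission control jointly, and found numerically that this brings substantial savings. All of these results start from an explicit stationary distribution.

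No such formula is available when customer classes differ in their service rates and the operator decides whom to admit and whom to serve. For scheduling alone, policies with gap $o(\sqrt n)$ are known under discounted \cite{AMR} and average costs \cite{ABP}. Ata and Gurvich \cite{AG} reduced the discounted gap to a power of $\log n$, using a nonpreemptive policy and a diffusion model that depends on $n$. Admission control for a single class is treated in \cite{KW,WM}. With several classes it leads to a multidimensional singular control problem. The general bounds of Braverman et al.\ \cite{BGH} need H\"older estimates for the second derivatives of the value function, which are hard to obtain at a free boundary. Ata et al.\ \cite{AGHS} recently proposed, for networks in conventional heavy traffic, to read policies off the gradient of a diffusion value function with bounded control rates, and supported this numerically.

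This paper treats the joint problem of dimensioning, admission control and preemptive scheduling for any number of classes. The main result (Theorem~\ref{thm:main}) shows that the limiting diffusion problem yields a bounded gap. It also shows that the problem with bounded rejection rates yields a gap that tends to zero, provided that certain cost ratios are not tied. The benchmark is the infimum over all staffing levels and all nonanticipating policies. We know of no earlier gap bound for this joint problem.

The proof compares generators, as in \cite{Gu,BGH}, and has three further ingredients. A pair of convolution kernels converts the Laplacian exactly into its lattice version, so that no third derivatives appear. A martingale argument shows that the rejection boundary contributes no error of constant order, whatever its shape. Finally, the remaining error of constant order is shown to be the same for all nearly optimal policies, so that it cancels from the gap.

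\section{Model description}

\subsection{Service systems with admission control and scheduling}

There are $s$ identical servers and $k$ classes. Class $i$ arrives as a Poisson process of rate $n\lambda_i>0$ and has exponential service times of rate $\mu_i>0$, where $\sum_i\lambda_i/\mu_i=1$. A waiting customer of class $i$ abandons at rate $\theta_i\ge0$.

A \emph{policy} $u$ admits or rejects each arrival. It also decides how many, $Q_i$, of the $N_i$ customers of class $i$ are waiting, subject to $0\le Q_i\le N_i$ and $\sum_i(N_i-Q_i)\le s$. Policies are nonanticipating, and may randomize, preempt and leave servers idle. The system starts empty.

A server costs $c$ per unit time. A waiting customer of class $i$ costs $b_i>0$ per unit time, including any abandonment cost, and a rejection costs $d_i>0$. Let $K_n(s,u)$ be the limit superior of the expected time-average cost, and put $K_n^{\opt}=\inf_{s,u}K_n(s,u)$.

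Losing one unit of work of class $i$ costs $\mu_id_i$ through rejection and $\mu_ib_i/\theta_i\in(0,\infty]$ through abandonment. We assume throughout that capacity is cheaper:
\begin{equation}\label{eq:cheap}
0<c<c':=\min_i\min\{\mu_id_i,\ \mu_ib_i/\theta_i\}.
\end{equation}
For the vanishing gap we also exclude ties:
\begin{equation}\label{eq:notie}
\mu_id_i\ne\mu_jb_j/\theta_j\qquad\text{for all }i,j.
\end{equation}

\subsection{QED scaling and refinements}

Let $h=n^{-1/2}$, $\beta=h(s-n)$, $x_i=h(N_i-n\lambda_i/\mu_i)$ and $q_i=hQ_i$. Let $r_i\in[0,\lambda_i/h]$ be $\lambda_i/h$ times the probability of rejecting an arrival of class $i$. With $\one=(1,\dots,1)$, the capacity constraint reads $\one\cdot q\ge\one\cdot x-\beta$. We have
\[
K_n(s,u)=cs+\sqrt n\,J_n(s,u),
\]
where $J_n(s,u)$ is the long-run average of $b\cdot q+d\cdot r$. Write $J_n^{\opt}(s)=\inf_uJ_n(s,u)$.

Let $e_i$ be the unit vectors, and define
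\begin{gather*}
D_i=\mu_ix_i-(\mu_i-\theta_i)q_i,\qquad
\partial_i^\pm F(x)=\pm\frac{F(x\pm he_i)-F(x)}h,\\
\Delta_h=\sum_i\lambda_i\frac{\partial_i^+-\partial_i^-}h,\qquad \Delta=\sum_i\lambda_i\partial_i^2 .
\end{gather*}
Under the action $(q,r)$ the scaled state has generator
\begin{equation}\label{eq:gen}
\cG F=\Delta_hF-D\cdot\partial^-F-r\cdot\partial^+F .
\end{equation}

The diffusion model is $\mathrm dX=-(D+r)\dd t+\mathrm dB$, where $B$ is a Brownian motion with generator $\Delta$. We impose $0\le r_i\le\lambda_i/\kappa$ for a parameter $\kappa\in(0,1]$. To keep marginal costs bounded, we let the diffusion model rent capacity $q_0=(\one\cdot x-\beta-\one\cdot q)^+$ at the high price $b_0=b_1+\mu_1(d_1+1)$. Its cost rate is then $b_0q_0+b\cdot q+d\cdot r$, with $q\ge0$. Define
\begin{gather*}
g_i(p)=b_i+(\mu_i-\theta_i)p_i,\qquad g(p)=\min\{b_0,g_1(p),\dots,g_k(p)\},\\
H(x,p)=-\sum_i\mu_ix_ip_i+(\one\cdot x-\beta)^+g(p).
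\end{gather*}
With $p=\nabla V$, the optimality equation is
\begin{equation}\label{eq:hjb}
\Delta V+H(x,p)=\rho+m,\qquad m=\frac1\kappa\sum_i\lambda_i(p_i-d_i)^+ .
\end{equation}

Below, $C$ and $\varepsilon$ denote positive constants that may change from line to line. They do not depend on $n$, $\kappa$ or $x$, and are uniform for $\beta$ in bounded sets. Put $\Theta(x)=\sum_i(1+x_i^2)^{1/2}$ and
\[
L=\Bigl\{y\in\R^k:\sum_{i:\,\mu_i=\mu_j}y_i=0\text{ for every }j\Bigr\}.
\]
The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:V}
Equation \eqref{eq:hjb} has a solution with $\rho=\rho_\kappa(\beta)\le C$ and a convex $V\in C^2(\R^k)$, $V(0)=0$, such that:
\begin{enumerate}
\item[(i)] $0\le p_i\le C$, $\theta_ip_i\le b_i$, $g(p)\ge\varepsilon$, and $V$ is invariant under translations in $L$;
\item[(ii)] for every $\delta>0$, $V\ge-\delta\Theta-C_\delta$;
\item[(iii)] $m+|\nabla^2V|\le C(1+|x|)$ and $|p(x)-p(y)|\le C|x-y|^{2/3}$;
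\item[(iv)] $\rho_\kappa(\beta)$ is nondecreasing in $\kappa$, is convex and $b_0$-Lipschitz in $\beta$, and is at least $\max\{0,-c'\beta\}$.
\end{enumerate}
\end{lemma}

Let $\rho_0(\beta)=\lim_{\kappa\downarrow0}\rho_\kappa(\beta)$. A \emph{limit solution} at $\beta$ is a locally uniform limit $V$ of these solutions along a sequence $(\kappa_j,\beta_j)\to(0,\beta)$. Limit solutions exist by compactness. They satisfy (i)--(iii), with $m:=\Delta V+H(x,p)-\rho_0(\beta)\ge0$ defined almost everywhere. By (iii) we have $p\le d$, and $m=0$ on the open set
\[
\cC=\{x:p_i(x)<d_i\text{ for all }i\}.
\]
On compact subsets of $\cC$ the convergence is in $C^2$, by interior elliptic estimates. We use $\kappa=0$ to refer to a limit solution. It is the first-order approximation, and $\kappa=h$ is its refinement.

\begin{lemma}\label{lem:C}
For a limit solution, $\cC$ is connected and contains the half-space $\{\one\cdot x<\beta\}$. Under \eqref{eq:notie}, $m>0$ almost everywhere outside $\cC$.
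\end{lemma}

\section{Joint cost minimization}

For $\kappa\in\{0,h\}$ and a staffing level $s$, take the solution $V$ at $\beta=h(s-n)$. The policy $u_\kappa$ acts as follows in state $x$.
\begin{itemize}
\item It serves the classes in decreasing order of $g_i(p(x))$, without idling.
\item It rejects class $i$ if $p_i\ge d_i$ at some point of the cube $x+[-3h,3h]^k$.
\item As a safeguard, it also rejects class $i$ if $x_i\ge n^{1/8}$.
\end{itemize}
The cube corresponds to a margin of three customers per class. The prescribed staffing level $s_\kappa$ is an integer that attains
\[
\hat K_{n,\kappa}=\min_s\bigl\{cs+\sqrt n\,\rho_\kappa(h(s-n))\bigr\}.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cheap}, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] For $\kappa=0$ and $\kappa=h$ we have $K_n(s_\kappa,u_\kappa)-K_n^{\opt}=O(1)$. Moreover,
\[
K_n^{\opt}=cn+\sqrt n\,\min_{\beta\in\R}\{c\beta+\rho_0(\beta)\}+O(1).
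\]
\item[(b)] If \eqref{eq:notie} also holds, then
\[
K_n(s_h,u_h)-K_n^{\opt}\to0 .
\]
In this case $c\beta+\rho_0(\beta)$ has a unique minimizer $\beta_0$, every optimal staffing level is $n+\beta_0\sqrt n+o(\sqrt n)$, and $K_n^{\opt}=\hat K_{n,h}+T(\beta_0)+o(1)$, with $T$ given by \eqref{eq:T}.
\end{enumerate}
\end{theorem}

We derive this from the following result for given staffing levels.

\begin{theorem}\label{thm:fixed}
Let $s=s(n)$ be such that $\beta_n=h(s-n)$ is bounded.
\begin{enumerate}
\item[(a)] For $\kappa\in\{0,h\}$, both $J_n^{\opt}(s)$ and $J_n(s,u_\kappa)$ equal $\rho_\kappa(\beta_n)+O(h)$.
\item[(b)] If \eqref{eq:notie} holds and $\beta_n\to\beta$, then both $J_n^{\opt}(s)$ and $J_n(s,u_h)$ equal $\rho_h(\beta_n)+hT(\beta)+o(h)$.
\end{enumerate}
\end{theorem}

\subsection{Bounded optimality gaps}

We prove Theorem~\ref{thm:fixed}(a). Write $\beta=\beta_n$ and $\rho=\rho_\kappa(\beta_n)$, and let $n$ be large.

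A \emph{regime} consists of feasible real-valued actions $q(x),r(x)$ and an invariant law with finite mean for the chain \eqref{eq:gen}. Its cost is $J=\E[b\cdot q+d\cdot r]$. The jump rates grow at most linearly, so a cutoff argument gives $\E\,\cG F=0$ for all Lipschitz $F$.

For every policy $u$ of finite cost there is a regime with $J\le J_n(s,u)$. Indeed, $\sum_iN_i\le s+\sum_iQ_i$, so the time-averaged laws of state and action have bounded means. A limit point satisfies the balance equations, and Fatou's lemma bounds its cost. Since \eqref{eq:gen} is affine in the action, we can replace the action by its conditional mean given $x$. The policy $u_\kappa$ visits finitely many states, from each of which the system can empty, so it defines a regime with $J=J_n(s,u_\kappa)$.

Smoothing a solution to obtain a test function for a difference scheme is a device of Krylov \cite{Kr}. We choose the kernel so that the second-order part incurs no error.

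\begin{lemma}\label{lem:kernel}
There are even functions $\psi,\phi$ on $\R^k$ with integral one such that $\Delta_1\phi=\Delta\psi$. The function $\psi$ is smooth, nonnegative and supported in $(-3,3)^k$, and $|\phi(y)|\le C(1+|y|)^{-k-2}$.
\end{lemma}

\begin{proof}
Let $\psi$ be the convolution of a smooth even density supported in $(-1,1)^k$ with four uniform densities on $[-\frac12,\frac12]^k$. Then $\hat\psi$ is a Schwartz function that vanishes to fourth order on $2\pi\mathbb Z^k\setminus\{0\}$. Define $\phi$ by
\[
\hat\phi(\xi)-\hat\psi(\xi)=\frac{\hat\psi(\xi)\sum_i\lambda_i\bigl(\xi_i^2-4\sin^2(\xi_i/2)\bigr)}{\sum_i4\lambda_i\sin^2(\xi_i/2)} ,
\]
which gives $\Delta_1\phi=\Delta\psi$. The numerator vanishes to fourth order on all of $2\pi\mathbb Z^k$. The denominator is comparable to $z^2$, where $z$ is the distance from $\xi$ to this lattice. Hence $\hat\phi(0)=1$, and derivatives of order $l$ of the quotient are bounded by $z^{2-l}$ times a rapidly decreasing function.

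Split the quotient smoothly into pieces on which $z\asymp2^{-j}$, $j\ge0$. After $k+3$ integrations by parts, the inverse transform of piece $j$ is bounded by $C2^{-j(k+2)}(1+2^{-j}|y|)^{-k-3}$. Summing over $j$ gives the decay of $\phi$.
\end{proof}

Put $\phi_h=h^{-k}\phi(\cdot/h)$, define $\psi_h$ likewise, and let $W=\phi_h*V$ and $\bar p=\psi_h*p$. Then $\Delta_hW=\psi_h*\Delta V$. Inserting $\Delta V=\rho+m-H$ into \eqref{eq:gen}, we obtain for every state and action
\begin{equation}\label{eq:id}
\cG W+b\cdot q+d\cdot r=\rho+S+A+\cE_1+\cE_2,
\end{equation}
where
\begin{align*}
S&=\sum_ig_i(p)q_i-(\one\cdot x-\beta)^+g(p),&
A&=\psi_h*m+r\cdot(d-\bar p),\\
\cE_1&=H(x,p)-\psi_h*[H(\cdot,p(\cdot))]+D\cdot(p-\partial^-W),&
\cE_2&=r\cdot(\bar p-\partial^+W).
\end{align*}
Every regime therefore satisfies
\begin{equation}\label{eq:J}
J=\rho+\E[S+A+\cE_1+\cE_2].
\end{equation}

The terms $S$ and $A$ are the losses due to scheduling and admission. Both are nonnegative:
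\begin{equation}\label{eq:pos}
S\ge\varepsilon\bigl(\one\cdot q-(\one\cdot x-\beta)^+\bigr)\ge0,\qquad A\ge\sum_ir_i(d_i-\bar p_i)^+ .
\end{equation}
For $\kappa=h$ the second bound follows from Jensen's inequality and $r_i\le\lambda_i/h$. For $\kappa=0$ it follows from $m\ge0$ and $p\le d$.

Define
\[
\ell=1+|x|+|q|+|r|,\qquad\omega=\min\{h(1+|x|),h^{2/3}\}.
\]
Lemma~\ref{lem:V} gives $|p(x+hy)-p(x)|\le C(1+|y|)\omega$. Since $|\phi|$ has a finite first moment,
\begin{equation}\label{eq:err}
|\bar p-p|+|\partial^\pm W-p|\le C\omega,\qquad|\cE_1|+|\cE_2|\le C\omega\ell .
\end{equation}

\begin{lemma}\label{lem:mom}
Under $u_\kappa$ we have $S=0$ for $|x|\le\varepsilon/h$, and
\begin{equation}\label{eq:ours}
S+A\le Ch(1+|x|)^4\ell,\qquad\E[\e^{\varepsilon|x|}\ell]\le C.
\end{equation}
Every sequence of regimes with $J\le\rho+O(h)$ satisfies
\begin{equation}\label{eq:ui}
\E[S+A+\omega\ell]=O(h),\qquad\lim_{M\to\infty}\limsup_{n\to\infty}h^{-1}\E[\omega\ell;\,|x|>M]=0 .
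\end{equation}
\end{lemma}

\begin{proof}
Let $U=W+\delta\Theta+C$. By Lemma~\ref{lem:V}(ii) and $|W-V|\le Ch$, we can choose the constant so that $U\ge\delta\Theta/2$. We have $\cG\Theta\le C-\varepsilon|x|+C|q|+C|r|$. For a small fixed $\delta$, \eqref{eq:id} and \eqref{eq:err} thus give
\begin{equation}\label{eq:drift}
\cG U\le C-\varepsilon\ell+S+A .
\end{equation}
Let $F'(z)=\min\{\e^{\eta z},\Lambda\}$. The jumps of $U$ are at most $Ch$, and their total rate is at most $C\ell/h^2$. Hence
\begin{equation}\label{eq:F}
\cG F(U)\le F'(U)\,(\cG U+C\eta\ell).
\end{equation}
We fix $\eta>0$ so small that the last term is absorbed by the negative drift.

\emph{The policy $u_\kappa$.} In the states it visits, $x_i\le h^{-1/4}+h$, so $|q|\le Ch^{-1/4}$. Suppose that $|x|\le\varepsilon/h$ with $\varepsilon$ small. Then $p_1\le d_1+1$, so $g=\min_{i\ge1}g_i$. Moreover, each class has of the order of $n$ customers present. The whole queue is therefore held in a class of smallest index, and $S=0$. If $|x|>\varepsilon/h$, then $S\le Ch^{-1/4}\le C\omega\ell$.

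Write $r=r'+r''$, where $r''$ contains the rejections that are due only to the safeguard. Let $A'$ be the value of $A$ at $r'$. For $\kappa=h$, the function $(p_i-d_i)^+$ vanishes on the cube unless $r_i'=\lambda_i/h$. Hence
\begin{equation}\label{eq:A}
A'=\sum_ir_i'\,\psi_h*(d_i-p_i)^+\le C\omega|r'| .
\end{equation}
The bound $A'\le C\omega|r'|$ also holds for $\kappa=0$. If $r'=0$, the cube lies in $\cC$ and $A'=0$. Otherwise Lemma~\ref{lem:C} gives $\one\cdot x\ge\beta-3kh$, so $|x|\le Ch^{-1/4}$ and $\omega=h(1+|x|)$. Then $\psi_h*m\le C(1+|x|)\le C\omega|r'|$, and $d_i-\bar p_i\le C\omega$ whenever $r_i'>0$.

By \eqref{eq:drift}, the action $(q,r')$ satisfies $\cG U\le C-\varepsilon\ell$. This remains true after adding $r''$, because $\partial_i^+U\ge\delta/2$ when $x_i\ge h^{-1/4}$. Taking expectations in \eqref{eq:F} with $\Lambda=\infty$ gives the moment bound in \eqref{eq:ours}. The other bound follows because $r''\ne0$ implies $h|x|^4\ge1$.

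\emph{General regimes.} Take $\Lambda=h^{-1/2}$, so that $F(U)$ is Lipschitz. From \eqref{eq:drift} and \eqref{eq:F},
\[
\E[F'(U)\ell]\le C+Ch^{-1/2}\,\E[S+A]<\infty .
\]
Also $\omega/h=\min\{1+|x|,h^{-1/3}\}\le CF'(U)$. By \eqref{eq:J} and \eqref{eq:err},
\[
\E[S+A]\le O(h)+Ch\,\E[F'(U)\ell]\le O(h)+Ch^{1/2}\,\E[S+A].
\]
Hence $\E[S+A]=O(h)$ and $\E[F'(U)\ell]=O(1)$. Both claims in \eqref{eq:ui} follow, since $\omega/(hF'(U))\le(1+|x|)\e^{-\varepsilon|x|}+h^{1/6}$.
\end{proof}

By \eqref{eq:J}, \eqref{eq:err} and \eqref{eq:ours}, $J_n(s,u_\kappa)\le\rho+O(h)$. Regimes with $J\le J_n^{\opt}(s)+h^2$ then satisfy \eqref{eq:ui}, and \eqref{eq:J}--\eqref{eq:err} give $J\ge\rho-O(h)$. This proves Theorem~\ref{thm:fixed}(a). \qed

\subsection{Vanishing optimality gaps}

We now prove Theorem~\ref{thm:fixed}(b). Let $\kappa=h$, assume \eqref{eq:notie}, and let $\beta$ denote the limit of $\beta_n$. We first show that $p_i$ is flat on the scale $h$ where rejections occur. This is a form of the principle of smooth fit \cite{SS}.

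\begin{lemma}\label{lem:flat}
For each $M$ we have $p_i(x+hy)-p_i(x)=o(h)$, uniformly over $|x|,|y|\le M$ with $p_i(x)\ge d_i-Mh$.
\end{lemma}

\begin{proof}
Take any sequence of such points $x$, and consider
\[
v_h(y)=h^{-2}\bigl(V(x+hy)-V(x)-hp(x)\cdot y\bigr).
\]
By Lemma~\ref{lem:V}(iii), along a subsequence $v_h\to v$ locally in $C^1$, and $(p_j(x)-d_j)/h\to a_j\in[-\infty,\infty)$ with $a_i$ finite. The function $v$ is convex with bounded Hessian, and the bound on $m$ shows that $\partial_iv$ is bounded above. Furthermore,
\[
\Delta v=\Phi(\nabla v)+\text{constant},\qquad\Phi(z)=\sum_j\lambda_j(z_j+a_j)^+ .
\]
Thus $v\in W^{3,l}_{\mathrm{loc}}$ for all $l<\infty$. It suffices to show that $\partial_iv$ is constant.

Let $Y$ be the diffusion with generator $\cL=\Delta-\sum_j\lambda_j1_{\{\partial_jv+a_j>0\}}\partial_j$, started at any point. We have $\cL\partial_iv=0$ almost everywhere. So $\partial_iv(Y_t)$ is a continuous local martingale that is bounded above, and its total quadratic variation is finite. In particular, $\int_0^\infty(\partial_i^2v(Y_t))^2\dd t<\infty$ almost surely.

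Convexity of $\Phi$ gives $\cL[v(\cdot+\eta e_i)+v(\cdot-\eta e_i)-2v]\ge0$. Dividing by $\eta^2$ and letting $\eta\to0$, we see that $\partial_i^2v(Y_t)$ is a bounded nonnegative submartingale. It converges, and its limit must be zero. Hence $\partial_i^2v(Y_0)=0$. The starting point was arbitrary and the Hessian is positive semidefinite, so $\nabla\partial_iv=0$.
\end{proof}

Fix $M$ and let $|x|\le M$. By \eqref{eq:pos},
\[
A+\cE_2\ge\sum_ir_i\bigl[(d_i-\bar p_i)^++\bar p_i-\partial_i^+W\bigr].
\]
By \eqref{eq:err}, the bracket is nonnegative if $p_i(x)\le d_i-C_Mh$, for a suitable $C_M$. Otherwise Lemma~\ref{lem:flat} and dominated convergence give $\bar p_i-\partial_i^+W=o(h)$ uniformly. Thus $A+\cE_2\ge-o(h)|r|$ for every action.

Under $u_h$ the safeguard is inactive on $|x|\le M$ for large $n$, and Lemma~\ref{lem:flat} applies to every rejected class. Then \eqref{eq:A} gives $|A|+|\cE_2|\le o(h)|r|$. Using Lemma~\ref{lem:mom} on $|x|>M$, we conclude that
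\begin{equation}\label{eq:reduce}
J\ge\rho_h(\beta_n)+\E\,\cE_1+o(h)
\end{equation}
for all regimes with $J\le\rho_h(\beta_n)+O(h)$, with equality for $u_h$. It remains to prove that $\E\,\cE_1/h$ has the same limit for all of them.

\paragraph{Stationary systems.}
A \emph{stationary system} at $\beta$ is a right-continuous solution, for $t\in\R$, of
\[
\mathrm dX=-D(X,q)\dd t-\mathrm dR+\mathrm dB,
\]
with $R$ nondecreasing, $q\ge0$, $\one\cdot q\ge\one\cdot X-\beta$ and $\E|X_0|^2<\infty$. We require that future increments of $B$ are independent of the past. We also require that the joint law of $X$ and the increments of $(\int q\dd t,R,B)$ is shift invariant. The system is \emph{optimal} if its cost $\E[\int_0^1b\cdot q\dd t+d\cdot(R_1-R_0)]$ is at most $\rho_0(\beta)$.

In an optimal system, $X_0$ has a density. Indeed, It\^o's formula gives $|\E\Delta f(X_0)|\le C\|\nabla f\|_\infty$ for smooth bounded $f$ with bounded derivatives. Let $G$ be the kernel of $(1-\Delta)^{-1}$ and take $f=G*\zeta$, with $\zeta$ smooth and $0\le\zeta\le1$. Then
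\[
\E\zeta(X_0)\le\|G*\zeta\|_\infty+C\|\nabla G*\zeta\|_\infty .
\]
Since $G,\nabla G\in L^1$, this tends to zero with the measure of the support of $\zeta$.

By mollification, It\^o's formula therefore holds for any limit solution $V$ at $\beta$:
\begin{multline}\label{eq:ito}
V(X_t)-V(X_0)+\int_0^tb\cdot q\dd\tau+d\cdot(R_t-R_0)-\rho_0(\beta)t\\
=\int_0^tp(X)\cdot\mathrm dB+\int_0^t(m+S)\dd\tau+\int_{(0,t]}(d-\tilde p)\cdot\mathrm dR .
\end{multline}
Here $\tilde p$ is the average of $p$ over the segment from $X_{\tau-}$ to $X_\tau$. The last two integrals are nonnegative, and taking expectations shows that they vanish. With \eqref{eq:pos} and Lemma~\ref{lem:C}, this gives
\begin{equation}\label{eq:opt}
\one\cdot q=(\one\cdot X-\beta)^+\text{ a.e.},\qquad X_0\in\cC\text{ a.s.},\qquad \int1_{\cC}(X_{t-})\dd R_t=0 .
\end{equation}
Define
\begin{equation}\label{eq:T}
T(\beta)=\frac12\,\E\int_0^1\sum_iD_i(X_t,q_t)\,\partial_i^2V(X_t)\dd t .
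\end{equation}
Lemma~\ref{lem:unique} will justify the notation.

\begin{lemma}\label{lem:conv}
Every sequence of regimes with $J\le\rho_h(\beta_n)+O(h)$ has a subsequence along which $\E\,\cE_1/h$ converges to \eqref{eq:T}, for some optimal system and some limit solution at $\beta$. In particular, optimal systems exist at every $\beta$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $V$ converges to a limit solution. Let $X^n$ be the stationary chain, $R^n=\int r\dd t$, and $B^n$ the martingale part of $X^n$. The jumps of $B^n$ have size $h$, and its predictable covariation is diagonal with entries $2\lambda_it+h\int_0^t(D_i-r_i)\dd\tau$. Since $\E\ell=O(1)$, the martingale central limit theorem gives $B^n\Rightarrow B$, and the measures $\mathrm dR^n$ are vaguely tight. By \eqref{eq:pos} and \eqref{eq:ui}, the $q^n$ are uniformly integrable.

Take a further subsequence and a Skorokhod representation in which $X_0^n$, $B^n$, $\mathrm dR^n$ and $\int q^n\dd t$ converge. Then $q^n\to q$ weakly in $L^1(\mathrm dt\times\mathrm d\mathbb P)$ on bounded intervals. The limit $R$ has no fixed jump times, because $\E|R_t-R_\tau|\le C|t-\tau|$. Solving the linear equation for $X^n$ shows that $X_t^n\to X_t$ at the continuity points of $R$. Stationarity, feasibility and the martingale property of $B^n$ pass to the limit. By Fatou's lemma and \eqref{eq:ui}, the limit is an optimal system.

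Now let $x_n\to x\in\cC$. The solutions converge in $C^2$ near $x$, and $\phi$ is even, so
\[
(p_i-\partial_i^-W)(x_n)/h\to\tfrac12\partial_i^2V(x).
\]
Almost every $x\in\cC$ has $\one\cdot x\ne\beta$, and is such that those of the functions $b_0,g_1(p),\dots,g_k(p)$ that are equal at $x$ have equal gradients there. For such $x$, the prelimit function $H(\cdot,p(\cdot))$ is affine up to $o(h)$ on $x_n+[-3h,3h]^k$. Since $\psi$ is even, the first two terms of $\cE_1$ sum to $o(h)$.

The function $\cE_1/h$ is affine in $q$, with locally bounded coefficients. By \eqref{eq:opt} and the existence of a density, these coefficients, evaluated at $X_t^n$, converge almost everywhere to those of the integrand in \eqref{eq:T}. Weak convergence and uniform integrability of $q^n$ give the claim after a cutoff in $x$, and \eqref{eq:ui} removes the cutoff.
\end{proof}

\begin{lemma}\label{lem:unique}
The function $\rho_0$ is strictly convex. The value of \eqref{eq:T} does not depend on the optimal system or on the limit solution.
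\end{lemma}

\begin{proof}
Let $\bar\beta=(\beta+\beta')/2$ and suppose that $2\rho_0(\bar\beta)=\rho_0(\beta)+\rho_0(\beta')$. This includes the case $\beta=\beta'$. Take optimal systems $X$ at $\beta$ and $X'$ at $\beta'$. As in Yamada and Watanabe \cite{YW}, realize them with the same $B$, conditionally independent given $B$. The joint law is shift invariant. The conditional law of each past depends only on past increments of $B$, so future increments are independent of the joint past.

The average $\bar X=(X+X')/2$ is an optimal system at $\bar\beta$. Let $\bar\cC$ belong to a limit solution at $\bar\beta$, and let $O=\{\one\cdot x<\bar\beta\}\subset\bar\cC$. By \eqref{eq:opt}, neither $R$ nor $R'$ increases while $\bar X_{t-}\in\bar\cC$, and $q=q'=0$ while $\bar X_t\in O$. Put $Y=X-X'$, and let $\cS$ be the support of the law of $(\bar X_0,Y_0)$. We make three observations.

\emph{If $(x,y)\in\cS$ and $x\in\bar\cC$, then $\bar\cC\times\{y\}\subset\cS$.} By Lemma~\ref{lem:C}, any $x'\in\bar\cC$ is joined to $x$ by a path $\gamma:[0,1]\to\bar\cC$. With positive probability, $(\bar X_0,Y_0)$ is within $\eta$ of $(x,y)$ and $|B_t-B_0-\gamma(t/\eta)+x|<\eta$ on $[0,\eta]$. While $(\bar X,Y)$ stays in a small compact neighborhood of $\gamma\times\{y\}$, it is continuous, has bounded drift and sees no rejections. For small $\eta$ it therefore stays there, and ends within $O(\eta)$ of $(x',y)$. Stationarity gives $(x',y)\in\cS$.

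\emph{If $(x,y)\in\cS$ and $x\in O$, then $(x,(\e^{-\mu_it}y_i)_i)\in\cS$ for all $t\ge0$.} In $O$, the process $\bar X$ is a nondegenerate Ornstein--Uhlenbeck process and $\mathrm dY_i=-\mu_iY_i\dd t$. With positive probability, $\bar X$ remains in any given neighborhood of $x$ until time $t$.

\emph{If $O\times\{y\}\subset\cS$, then $\one\cdot y=\beta-\beta'$.} Both queues are empty on $O$. Hence $\one\cdot(x+y/2)\le\beta$ and $\one\cdot(x-y/2)\le\beta'$ for all $x\in O$. Now let $\one\cdot x\uparrow\bar\beta$.

Since $\bar X_0\in\bar\cC$ almost surely, these observations give
\[
\sum_i\e^{-\mu_it}Y_{0,i}=\beta-\beta'\qquad\text{for all }t\ge0 .
\]
Thus $\beta=\beta'$, which proves strict convexity, and $Y_t\in L$ for all $t$.

Let $V$ be a limit solution. It is invariant under $L$, so $\partial_i^2V(X_t)=\partial_i^2V(X_t')$, and the vector $(\partial_i^2V)_i$ is orthogonal to $L$. By \eqref{eq:opt}, $R$ and $R'$ increase only on a null set of times. Hence $D(X,q)-D(X',q')=-\dot Y\in L$ almost everywhere. So $X$ and $X'$ give the same value in \eqref{eq:T}.

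Finally, let $V'$ be another limit solution. By \eqref{eq:ito}, $(V-V')(X_t)$ is a stationary martingale, and therefore constant in time. Thus $\nabla V(X_0)=\nabla V'(X_0)$ almost surely. The Hessians agree almost everywhere on the set where the gradients agree, and $X_0$ has a density. So $V$ and $V'$ give the same value as well.
\end{proof}

Apply \eqref{eq:reduce} and Lemmas~\ref{lem:conv} and~\ref{lem:unique} to $u_h$ and to regimes with $J\le J_n^{\opt}(s)+h^2$. This proves Theorem~\ref{thm:fixed}(b). \qed

\subsection{Dimensioning}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The function $w(x)=c'\sum_ix_i/\mu_i$ satisfies
\begin{equation}\label{eq:w}
\cG w+b\cdot q+d\cdot r\ge-c'\beta
\end{equation}
for every action. Hence $J_n^{\opt}(s)\ge\max\{0,-c'\beta\}$. With Lemma~\ref{lem:V}(iv), both $c\beta+J_n^{\opt}(s)$ and $c\beta+\rho_\kappa(\beta)$ are at least $\min\{c,c'-c\}|\beta|$. Both are bounded at $s=\lceil n\rceil$. Their minimizers therefore exist and have bounded $\beta$. Part (a) follows from Theorem~\ref{thm:fixed}(a) and the Lipschitz continuity of $\rho_0$.

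Under \eqref{eq:notie}, Lemma~\ref{lem:unique} shows that $\beta_0$ is unique. Since $\rho_h\to\rho_0$ locally uniformly, both $s_h$ and any optimal level $s^{\opt}$ have $\beta\to\beta_0$. Theorem~\ref{thm:fixed}(b), applied to each of them, gives
\begin{align*}
K_n(s_h,u_h)&=\hat K_{n,h}+T(\beta_0)+o(1)\\
&\le cs^{\opt}+\sqrt n\,\rho_h(h(s^{\opt}-n))+T(\beta_0)+o(1)=K_n^{\opt}+o(1).
\end{align*}
This proves part (b). \qed

\section{Consequences for asymptotic dimensioning}

\subsection{Joint dimensioning and threshold control}

Take $k=1$ and $\theta_1=0$, and let $d_1$ be the sum of the lost fee and the rejection penalty. This is the cost structure of \cite[\S4.2]{SBJL}, except that we fix the load and choose the number of servers. Condition \eqref{eq:notie} holds, and $u_h$ is a threshold policy because $V$ is convex. Under \eqref{eq:cheap}, the jointly chosen staffing level and threshold thus have a vanishing gap. Uniqueness of the limiting optimizer and strict curvature of the limiting objective are assumed in \cite{SBJL}. Here they follow from Lemma~\ref{lem:unique}.

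\subsection{Joint dimensioning and scheduling}

Suppose that $\theta_id_i>b_i$ for all $i$. Lemma~\ref{lem:V}(i) gives $p_i<d_i$, so $m=0$ and $\kappa$ disappears from \eqref{eq:hjb}. Customers are then rejected only by the safeguard. Under \eqref{eq:cheap} and \eqref{eq:notie}, the unrefined diffusion model already gives a vanishing gap. This extends the phenomenon found in \cite{Ra} from the choice of one number to a dynamic policy in $k$ dimensions.

\subsection{Remaining questions}

The proof gives no rate in Theorem~\ref{thm:main}(b). It also leaves open whether the prescription with $\kappa=0$ has a vanishing gap when rejections are used. Our policies use preemption, so the results do not contain the nonpreemptive bound of \cite{AG}.

\appendix

\section{Properties of the diffusion value function}\label{app}

The paper uses three standard facts.
\begin{itemize}
\item For a nondegenerate diffusion with Lipschitz drift, nonnegative Lipschitz cost and a compact action set, a finite discounted value function is a $C^2$ solution of its optimality equation \cite[Ch.~3]{ABG}.
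\item If $\Delta f$ is locally Lipschitz, then $f\in W^{3,l}_{\mathrm{loc}}$ for all $l<\infty$, with the corresponding interior bounds \cite[Ch.~9]{GT}.
\item For nondegenerate diffusions, It\^o's formula holds for functions in $W^{2,l}_{\mathrm{loc}}$ with $l$ large \cite[Ch.~2]{KrB}.
\end{itemize}
Approximating singular controls by bounded rates is classical, see \cite{MT}.

\begin{proof}[Proof of Lemma~\ref{lem:V}]
\emph{Existence and (i).} Let $V_\alpha$ be the value function of the diffusion model with discount rate $\alpha$. It is jointly convex in $(x,\beta)$, because the dynamics are linear and the cost is convex. It is also $b_0$-Lipschitz in $\beta$ and nondecreasing in $\kappa$.

Using the same control from $x$ and from $x+ae_i$, $a>0$, gives
\[
0\le V_\alpha(x+ae_i)-V_\alpha(x)\le ab_0/\mu_i .
\]
If $\theta_i>0$, adding $a\e^{-\theta_it}$ to $q_i$ gives the further upper bound $ab_i/\theta_i$. All subgradients thus lie in a fixed compact box, on which $g\ge\varepsilon$. A shift of $x$ in $L$ does not change $\one\cdot X_t$, so $V_\alpha$ is invariant under $L$.

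Restrict $q$ to $[0,\Lambda]^k$. The resulting value functions are convex and $C^2$, and they decrease to $V_\alpha$ as $\Lambda\to\infty$. On each ball their gradients approach the box, so eventually $g>0$ there and the restriction is inactive in the optimality equation. Interior estimates give $\Delta V_\alpha+H=\alpha V_\alpha+m$. The control $q=r=0$ shows that $\alpha V_\alpha(0)\le C$. A subsequential limit of $(V_\alpha-V_\alpha(0),\alpha V_\alpha(0))$ as $\alpha\to0$ then solves \eqref{eq:hjb} and satisfies (i).

\emph{Proof of (ii).} Let $\cL$ be the generator under a minimizing feedback control, and $X$ the corresponding diffusion. Then $\cL V\le\rho-b\cdot q-d\cdot r$. For small $\delta$, with $\varepsilon$ depending on $\delta$,
\begin{equation}\label{eq:lyap}
\cL(V+\delta\Theta)\le C-\varepsilon\ell .
\end{equation}
Since $V$ is nondecreasing and Lipschitz, $V+\delta\Theta+\eta\sum_i(x_i^-)^4$ attains its minimum at some $x^*\le0$. There $|q|\le|\beta|$, so $\cL\sum_i(x_i^-)^4\le C_\kappa$. At a minimum the generator is nonnegative, whence $0\le C-\varepsilon|x^*|+\eta C_\kappa$. For small $\eta$ this bounds $|x^*|$ independently of $\kappa$, and letting $\eta\to0$ gives (ii). Together with \eqref{eq:lyap} this yields
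\begin{equation}\label{eq:int}
\E_x\int_0^t\ell\dd\tau\le C(1+|x|+t).
\end{equation}

\emph{Proof of (iv).} By \eqref{eq:int}, $\liminf_{t\to\infty}\E|X_t|/t=0$. Apply It\^o's formula along $X$ to $V$ and to any other solution $(V',\rho')$ that satisfies (i). This gives $\rho'\le\rho$, and equality follows by symmetry for two subsequential limits. Hence $\rho=\lim_{\alpha\to0}\alpha V_\alpha(0)$, which inherits the stated dependence on $\kappa$ and $\beta$, and is nonnegative. Since $b_0\ge c'$, inequality \eqref{eq:w} holds for the diffusion when $b_0q_0$ is included in the cost. The same argument then gives $\rho\ge-c'\beta$.

\emph{Proof of (iii).} The function $\Delta V$ is locally Lipschitz. The gradient of a minimum of finitely many Lipschitz functions equals, almost everywhere, that of any function attaining it. Differentiating \eqref{eq:hjb} therefore gives
\[
\cL p_i=\mu_ip_i-g(p)1_{\{\one\cdot x>\beta\}}\quad\text{a.e.},
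\]
and the right side is bounded. Let $\sigma$ be the first time at which $p_i(X)\le d_i$. Before $\sigma$ we have $r_i=\lambda_i/\kappa$. By It\^o's formula, the boundedness of $p_i$ and \eqref{eq:int},
\[
p_i(x)-d_i\le C\,\E_x[\sigma\wedge1]\le C\kappa\,\E_x\int_0^1r_i\dd t\le C\kappa(1+|x|).
\]
This bounds $m$. It also bounds $\Delta V$, and by convexity the whole Hessian.

For the H\"older bound, let $0<|y|\le1$ and $\tau=|y|^{2/3}$. Start $X$ at $x$, and put $X_t^\pm=X_t\pm(1-t/\tau)y$ for $t\le\tau$. By Girsanov's theorem, $X^\pm$ is a controlled process with the same controls $(q,r)$ under a measure with density $Z^\pm$. The two changes of drift are deterministic and opposite, so $\log Z^\pm$ has variance $v\le C|y|^2/\tau$, and
\[
\E(Z^++Z^--2)^2=4(\cosh v-1)\le Cv^2 .
\]
The cost of $X^\pm$ on $[0,\tau]$ exceeds that of $X$ by at most $C|y|\tau$, and $X^\pm_\tau=X_\tau$. Let $I=\int_0^\tau p(X)\cdot\mathrm dB$. It\^o's formula and \eqref{eq:hjb} give $V(x\pm y)\le V(x)+\E[Z^\pm I]+C|y|\tau$. Since $\E I=0$ and $\E I^2\le C\tau$,
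\[
V(x+y)+V(x-y)-2V(x)\le Cv\sqrt\tau+C|y|\tau\le C|y|^{5/3}.
\]
For a convex function with bounded gradient, this implies that the gradient is H\"older continuous with exponent $2/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:C}]
We use repeatedly that $p$ is constant on any segment on which $V$ is affine.

\emph{Connectedness.} Let $x_0,x_1\in\cC$. Let $x_t$ and $z_t$ interpolate linearly between $x_0,x_1$ and between $p(x_0),p(x_1)$. The minimizers $y_t$ of $V(y)-z_t\cdot y+\eta|y-x_t|^2$ form a continuous path from $x_0$ to $x_1$. By convexity, $V(y)-z_t\cdot y$ is bounded below uniformly in $t$, so $\eta|y_t-x_t|^2$ is bounded. Hence $p(y_t)=z_t+O(\sqrt\eta)$, and the path lies in $\cC$ for small $\eta$.

\emph{The half-space.} We use an infimal convolution, in the spirit of \cite{Hy}. For small $\eta>0$ let
\[
V^\eta(x)=\min_{y\le x}\{V(y)+(d-\eta\one)\cdot(x-y)\}.
\]
By Lemma~\ref{lem:V}(ii), minimizers $y^\eta$ exist and are locally bounded. They satisfy $p(y^\eta)\le d-\eta\one$, so $y^\eta\in\cC$. The functions $V^\eta$ are convex and converge to $V$. Also
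\[
V^\eta(x+z)-V^\eta(x)\le V(y^\eta+z)-V(y^\eta),
\]
so $0\le\Delta V^\eta(x)\le\rho_0-H(y^\eta,p(y^\eta))$. By Fatou's lemma, for almost every $x$ there is a limit point $y$ of the minimizers such that
\begin{equation}\label{eq:m}
m(x)\le H(x,p(x))-H(y,p(y)).
\end{equation}
Here $y\le x$ and $V(x)-V(y)=d\cdot(x-y)$. Thus $p(y)=p(x)$, and $p_j(x)=d_j$ whenever $y_j<x_j$.

Almost every $x\notin\cC$ has $p_i(x-te_i)=d_i$ for some $i$ and $t>0$, because $p_i$ is nondecreasing in $x_i$. Then $V^\eta(x)\le V(x)-\eta t$, which forces $\one\cdot(x-y)\ge t$. If also $\one\cdot x<\beta$, the right side of \eqref{eq:m} equals $-\sum_j\mu_jd_j(x_j-y_j)<0$, which is impossible.

Hence $m=0$ almost everywhere in the half-space. There $V$ is smooth and $\Delta p_i-\sum_j\mu_jx_j\partial_jp_i=\mu_ip_i$. This prevents $p_i$ from attaining its upper bound $d_i>0$.

\emph{Positivity of $m$.} We claim that for each $j$ and each constant $a$,
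\begin{equation}\label{eq:level}
\mu_ja=g(p)1_{\{\one\cdot x>\beta\}}\qquad\text{a.e. on }\Gamma=\{p_j=a,\ m=0\}.
\end{equation}
If $x$ and $x+te_j$ both lie in $\Gamma$, then $V$ is affine between them, so $p(x+te_j)=p(x)$. For fixed $t$ it follows that $\Delta V(x+te_j)=\Delta V(x)$ for almost all such $x$. Since $m=0$ at both points, $H(x+te_j,p(x))=H(x,p(x))$. By Fubini's theorem and Lebesgue's density theorem, for almost every $x\in\Gamma$ this holds along a sequence $t\to0$. Dividing by $t$ gives \eqref{eq:level}.

Suppose that $\{p_i=d_i,\ m=0\}$ has positive measure. By \eqref{eq:level}, $g(p)=\mu_id_i$ almost everywhere on this set. Since $g_1(p)\le b_0$, there is a $j\ge1$ with $g_j(p)=\mu_id_i$ on a subset of positive measure. If $\mu_j=\theta_j$, then $b_j=\mu_id_i$, contrary to \eqref{eq:notie}. Otherwise $p_j$ equals a constant $a$ on that subset, and \eqref{eq:level} gives $\mu_ja=\mu_id_i=b_j+(\mu_j-\theta_j)a$. Then $b_j=\theta_ja$ and $\mu_id_i=\mu_jb_j/\theta_j$, again contrary to \eqref{eq:notie}.
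\end{proof}

\end{document}
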